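# Exact Maximin Shares for Additive Goods: NP-hard with Slack below 7/6, Polynomial-Time with Slack above 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Seetharaman proved that deciding whether an additive instance has a maximin share (MMS) allocation is $\Delta_2^P$-complete. In their reduction, an MMS allocation exists only barely, if at all. We ask whether exact MMS remains hard when there is room to spare. Suppose that some allocation gives every agent $\lambda>1$ times her share. Can we efficiently give every agent her share?

The answer depends on $\lambda$. For additive goods and every fixed $\lambda<7/6$, it is NP-hard to distinguish instances with a $\lambda$-MMS allocation from instances with no MMS allocation. This holds even when all agents rank the goods identically, and it rules out a PTAS for the optimal MMS ratio unless $\mathsf P=\mathsf{NP}$. For every fixed $\lambda>2$, we give a deterministic polynomial-time algorithm that finds an exact MMS allocation whenever a $\lambda$-MMS allocation exists. This is the guarantee that a 2-approximation for the Santa Claus problem would provide, although no polynomial-time constant-factor approximation for that problem is known. The range $7/6\le\lambda\le2$ remains open. The hardness extends to additive chores with a smaller constant gap.

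## 1 Introduction

A set $M$ of $m$ indivisible goods is to be divided among $n$ agents with nonnegative additive valuations $v_1,\dots,v_n$. The *maximin share* of agent $i$, due to Budish [Bud11], is
$$\mu_i=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]}v_i(P_j),$$
where the maximum is over partitions of $M$. An allocation $(A_1,\dots,A_n)$ is *$\lambda$-MMS* if $v_i(A_i)\ge\lambda\mu_i$ for all $i$, and is an *MMS allocation* if this holds for $\lambda=1$. The largest achievable $\lambda$ is the *optimal MMS ratio* of the instance [ARSW17].

MMS allocations can fail to exist [KPW18, FST21]. Bouveret and Lemaître [BL16] asked for the complexity of deciding existence, and Gupta and Seetharaman [GS26] showed that the problem is $\Delta_2^P$-complete. They also excluded an FPTAS for the optimal MMS ratio, unless $\mathsf P=\mathsf{NP}$, and asked whether there is a PTAS.

These hardness results concern borderline instances. In the NP-hardness and $\Delta_2^P$-hardness reductions of [GS26], every MMS allocation leaves some agent with exactly her share. The same is true of the instances with identical agents that make the search problem hard [ARSW17].

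Recent work shows that lowering the target removes the difficulty. For fixed $\varepsilon>0$ and sufficiently many agents, a $(1-\varepsilon)$-MMS allocation always exists [FG26b, LLT+26] and can be computed in polynomial time [LLT+26]. We keep the target exact and assume instead that the instance has slack.

> Given an instance that is promised to have a $\lambda$-MMS allocation, for a fixed $\lambda>1$, can an MMS allocation be found in polynomial time?

Under this promise, the difficulty of evaluating the shares disappears, because they can be approximated within a factor smaller than $\lambda$. One might therefore expect every $\lambda>1$ to suffice. On the other hand, approximating the optimal MMS ratio is as hard as approximating the general Santa Claus problem (Proposition 6.5), so one might expect no constant to suffice. We show that both expectations are wrong, assuming $\mathsf P\ne\mathsf{NP}$.

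### 1.1 Our contributions

| Setting | Promised ratio (fixed) | Finding an MMS allocation | Reference |
|---|---|---|---|
| Additive goods | $1<\lambda<7/6$ | NP-hard | Theorem 1.1 |
| Additive goods | $\lambda>2$ | Polynomial time | Theorem 1.3 |
| Additive chores | $281/282<\lambda<1$ | NP-hard | Theorem 1.5 |

An instance is *ordered* if all agents rank the items in the same way.

**Theorem 1.1.** *Fix $1<\lambda<7/6$. It is NP-hard to distinguish additive goods instances that have a $\lambda$-MMS allocation from those that have no MMS allocation. This holds for ordered instances with polynomially bounded integer values. Finding an MMS allocation in instances of the first kind is also NP-hard.*

This replaces the inverse-polynomial gap of [GS26] by a constant and answers their question about a PTAS.

**Corollary 1.2.** *Approximating the optimal MMS ratio for additive goods within any constant factor smaller than $7/6$ is NP-hard, even on ordered instances.*

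Our second main result shows that a larger constant slack does suffice.

**Theorem 1.3.** *For every fixed $\lambda>2$, a deterministic polynomial-time algorithm finds an MMS allocation in every additive goods instance that has a $\lambda$-MMS allocation.*

The algorithm works under a weaker promise. Fix $\varepsilon\in(0,1]$ and ignore agents whose share is zero. Given an allocation $O$, let $K(O)$ be the set of agents $i$ for whom no single good in $O_i$ is worth at least $(1+\varepsilon)\mu_i$. Such an agent *has a spare good* if $O_i$ is worth at least $(1+\varepsilon)\mu_i$ after its best good is deleted. We call $O$ *$\varepsilon$-cushioned* if it is $(1+\varepsilon)$-MMS and at least $\varepsilon|K(O)|$ agents of $K(O)$ have a spare good.

**Theorem 1.4.** *For every fixed $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm finds an MMS allocation in every additive goods instance that has an $\varepsilon$-cushioned allocation.*

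Every $(2+2\varepsilon)$-MMS allocation is $\varepsilon$-cushioned, so Theorem 1.3 follows. The degree of the polynomial depends on $\varepsilon$. The allocations in our hardness proof are not cushioned: almost all of their non-singleton bundles consist of two goods, both of which are needed.

For chores, $\mu_i$ is the least possible maximum cost of a bundle in an $n$-partition, and a $\lambda$-MMS allocation costs each agent at most $\lambda\mu_i$. Slack now means $\lambda<1$.

**Theorem 1.5.** *Fix $281/282<\lambda<1$. It is NP-hard to distinguish ordered additive chores instances that have a $\lambda$-MMS allocation from those that have no MMS allocation. Finding an MMS allocation in instances of the first kind is also NP-hard.*

**Structure of the paper.** Sections 2–4 contain an overview, related work and tools. Section 5 builds a no-instance core, which Section 6 uses to prove Theorem 1.1. Section 7 proves Theorem 1.4, and Section 8 treats chores.

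## 2 Technical overview

### 2.1 NP-hardness

The main goods form an increasing sequence $a_0,a_1,\dots$ and a decreasing sequence $b_1,b_2,\dots$. A pair $\{a_r,b_r\}$ is normally worth about one share, and a pair $\{a_r,b_s\}$ with $r<s$ is normally insufficient. Each agent has two *windows*, in which she values pairs at about $7/6$ of her share or more, even when $r<s$.

The first few pairs have small deficits, which must be filled with core goods. Each agent can fill them in her own partition, but distinct agents cannot fill them in an allocation. The only way around the core is to give three valuable $b$-goods to one special agent. This shifts the remaining pairs out of alignment, so that every step along the sequence must be covered by a window. Since each agent can use only one of her windows, this covering problem encodes satisfiability. When a cover exists, the same windows supply the slack.

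### 2.2 The algorithm

The promised allocation gives a fractional packing of more than $n$ acceptable bundles. We serve all but $k$ agents with single goods, by an arbitrary matching. Each matched good removes at most one unit from the packing, so weight $(1+\sigma)k$ remains, for a constant $\sigma>0$.

The surviving bundles may belong to agents who are already matched. They are useful nonetheless. Serving such an agent releases her matched good, and every released good increases by one the number of MMS bundles that each waiting agent is guaranteed to retain.

We sample from the packing at a small rate $\rho$. This consumes about a $\rho$ fraction of the unmatched goods and serves about $(1+\sigma)\rho k$ agents. The difference pays for rounding the MMS partitions of the waiting agents with no loss of value. A sampled bundle may contain a large part of what some waiting agent needs. We let those few agents continue to share its small goods.

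## 3 Other related work

The Santa Claus problem asks for an allocation maximizing $\min_i v_i(A_i)$. It is NP-hard to approximate within a factor below 2 [BD05], and it has an $n^{\varepsilon}$-approximation in polynomial time [CCK09]. Our linear program is a packing variant of its configuration LP [BS06].

Ezra and Garbuz [EG26a] and Feige and Grinberg [FG26a] give all agents their exact shares when shares are defined using $n+o(n)$ bundles. Our plans in Section 7 are close to their head-and-tail profiles and use linear grouping [FL81]. Lin et al. [LLT+26] also turn slack in a linear program into an allocation, with an approximate share guarantee. These works pass to an ordered instance. That step can destroy our promise, since the slack may come from differences between rankings.

Our core perturbs a common weight function, as in [KPW18, FST21, GS26]. The idea of forcing two bundles to identify the same agent is from Ezra and Garbuz [EG26b]. We need a version with bundles of bounded size, so that the goods-to-chores transformation of [GS26] preserves a constant gap.

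## 4 Preliminaries

For fixed $\gamma>0$, Woeginger's approximation scheme [Woe97] computes numbers $t_i$ with $\mu_i\le t_i\le(1+\gamma)\mu_i$ in polynomial time. It suffices to construct partial allocations of goods, since leftover goods can be assigned arbitrarily.

**Rounding.** For $x\in\mathbb R_{\ge0}^M$, write $x(S)=\sum_{g\in S}x(g)$ and define
$$G_i(x)=\int_0^\infty\big\lfloor x(\{g:v_i(g)>\theta\})\big\rfloor\,d\theta .$$
The next lemma is the rounding of Shmoys and Tardos [ST93] in the form that we need.

**Lemma 4.1.**

1. *$G_i$ is monotone, and $G_i(x+y)\ge G_i(x)+G_i(y)$.*
2. *If $x$ has mass at least $e\in\mathbb Z_{\ge0}$ on goods worth at least $\eta$ to agent $i$, then $G_i(x)\ge e\eta$.*
3. *For every $\eta\ge0$, we have $G_i(x)\ge\sum_g x(g)\min\{v_i(g),\eta\}-\eta$.*
4. *Given vectors with $\sum_i x_i(g)\le1$ for all $g$, one can find in polynomial time an allocation with $v_i(A_i)\ge G_i(x_i)$ for all $i$.*

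*Proof.* Parts 1 and 2 are immediate. For part 3, integrate $\lfloor z\rfloor\ge z-1$ over $\theta\in[0,\eta]$.

For part 4, lay out the masses of $x_i$ in nonincreasing order of $v_i$, and cut off $\lfloor x_i(M)\rfloor$ consecutive slots of mass one. This gives a fractional matching between slots and goods that saturates every slot. Its support contains an integral matching that does the same. For each $\theta$, the first $\lfloor x_i(\{g:v_i(g)>\theta\})\rfloor$ slots of agent $i$ receive goods worth more than $\theta$. Integrating over $\theta$ proves the claim. ∎

**Limited independence.** Bellare and Rompel [BR94] proved that a sum $X$ of $t$-wise independent variables in $[0,1]$, for even $t\ge4$, satisfies
$$\Pr\big[|X-\mathbb EX|\ge A\big]\le8\big((t\,\mathbb EX+t^2)/A^2\big)^{t/2}.$$
Taking $t=6$ and rescaling gives the following.

**Lemma 4.2.** *Let $X$ be a sum of 6-wise independent variables in $[0,b]$, where $b\le1$ and $\mathbb EX\le1$. Then $\Pr[X\ge\mathbb EX+\delta]\le8(42b/\delta^2)^3$.*

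The values of a random polynomial of degree at most 5 over a prime field $\mathbb F_P$ are uniform and 6-wise independent. When $P$ is polynomially bounded, all outcomes can be enumerated.

**Source problem.** Satisfiability of CNF formulas is NP-hard when each variable occurs at most three times [Tov84]. We eliminate variables that occur with only one sign, negate variables, and repeat a literal within its clause where necessary. We may then assume that every variable has exactly two positive occurrences and one negative occurrence.

## 5 A no-instance core

**Proposition 5.1.** *Let $N^2\ge n$ and $Q=4N+2$. In time polynomial in $N$, one can construct a set of core goods, $n$ valuations on them, and deficits $D_1,\dots,D_Q$ with the following properties.*

1. *All values and deficits are positive integers bounded by a polynomial in $N$, and all agents rank the core goods identically.*
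2. *Every agent can partition the core goods into sets $S_1,\dots,S_Q$ of at most four goods each, such that $S_r$ is worth exactly $D_r$ to her.*
3. *There are no distinct agents $i_1,\dots,i_Q$ and disjoint sets $S_1,\dots,S_Q$ of core goods with $v_{i_r}(S_r)\ge D_r$ for all $r$.*

*Proof.* Let $W=2N^2+2N+1$. Let $I_d,X_d,Y_d,X'_d,Y'_d$, for $d\in\{1,2\}$, be the ten powers $W^0,\dots,W^9$. For each $d$ and each $a\in[N]$, create four goods with weights
$$\begin{aligned}
\omega(x_{d,a})&=X_d+aI_d,&\omega(y_{d,a})&=Y_d+(N-a)I_d,\\
\omega(x'_{d,a})&=X'_d+aI_d,&\omega(y'_{d,a})&=Y'_d+(N-a)I_d.
\end{aligned}$$
For each $d$, also create goods $f_d$ and $f'_d$, of weights
$$E_d=X_d+Y'_d+NI_d\qquad\text{and}\qquad E'_d=X'_d+Y_d+NI_d.$$
No carries occur in base $W$ when all the weights are added.

Define $Q$ *targets*: $N$ copies of each of $E_1,E'_1,E_2,E'_2$, together with
$$V=\sum_d(X_d+Y_d+NI_d)\qquad\text{and}\qquad V'=\sum_d(X'_d+Y'_d+NI_d).$$
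The deficit $D_r$ is five times the $r$-th target, plus 2 if that target is $V$ or $V'$.

Give the agents distinct labels in $[N]^2$. The agent with label $(\ell_1,\ell_2)$ values a good $g$ at $5\omega(g)$, plus a bonus of 1 if $g$ is one of the four goods $x_{d,\ell_d},x'_{d,\ell_d}$. The weights are distinct, so property 1 holds.

For property 2, this agent meets $V$ with the goods $x_{d,\ell_d},y_{d,\ell_d}$ for $d=1,2$, and meets $V'$ with their primed versions. She meets the copies of $E_d$ with $\{f_d\}$ and the pairs $\{x_{d,a},y'_{d,a}\}$ for $a\ne\ell_d$. She meets the copies of $E'_d$ with $\{f'_d\}$ and the pairs $\{x'_{d,a},y_{d,a}\}$ for $a\ne\ell_d$. In particular, the targets sum to the total weight.

Suppose that property 3 fails. An agent's bonuses total 4, so each $S_r$ weighs at least its target. Hence each $S_r$ weighs exactly its target. Comparing digits, the set for $V$ consists of goods $x_{d,a_d},y_{d,a_d}$ for $d=1,2$, and the set for $V'$ consists of goods $x'_{d,b_d},y'_{d,b_d}$.

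If $a_d\ne b_d$, then $y'_{d,a_d}$ lies in a set with target $E_d$. By its digits, that set also contains $x_{d,a_d}$, which is already used for $V$. Thus $(a_1,a_2)=(b_1,b_2)$. The recipients of the sets for $V$ and $V'$ each need a bonus of 2, so both have this label. This contradicts the distinctness of the labels. ∎

## 6 NP-hardness

### 6.1 Construction

Let $\varphi$ have $\nu$ variables and $\kappa$ clauses. Let $N$ be the larger of $5\nu+\kappa+3$ and a sufficiently large constant depending on $\lambda$. Put
$$Q=4N+2,\qquad p=Q+1,\qquad L=p+\kappa+2\nu,\qquad n=L+3\nu.$$
Since $n\le5N\le N^2$, Proposition 5.1 applies. Set $D_r=0$ for $r\notin[Q]$.

A *step* is a pair $(c,c+1)$ with $p\le c<L$. Assign one step to each clause and two consecutive steps to each variable, using every step once.

#### Goods

Besides the core goods, there are:

- *upper goods* $a_0,\dots,a_L$;
- *lower goods* $b_1,\dots,b_L$, together with second copies $b'_p$ and $b'_L$ of $b_p$ and $b_L$;
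- $n-L-1$ *large goods*.

The $2L+3$ upper and lower goods are called *line goods*.

#### Agents

A *window* is a pair $(\alpha,\beta)$ with $1\le\alpha\le\beta+1$. It *lifts* the goods $a_r$ with $r\ge\alpha$ and the goods $b_s$ with $s\le\beta$, including copies. It *covers* the steps $(c,c+1)$ with $\alpha\le c<\beta$. Each agent has two windows.

- There is an *occurrence agent* for each occurrence of a variable. Suppose that the variable has steps $(c,c+1)$ and $(c+1,c+2)$. The first windows of its positive occurrences are $(c,c+1)$ and $(c+1,c+2)$, respectively. The first window of its negative occurrence is $(c,c+2)$. The second window of each occurrence is the step of its clause.
- For $p\le r\le L$, *position agent* $r$ has the window $(r,r)$ twice.
- For $1\le r<Q$, *core agent* $r$ has the windows $(r+1,r)$ and $(L+1,L)$.
- The *special agent* has the window $(p+1,p)$ twice.

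This gives $3\nu+(L-Q)+(Q-1)+1=n$ agents. Only the windows of occurrence agents cover any steps.

#### Valuations

Let
$$u=1+\sum_r D_r,\qquad \Phi=2uL,\qquad T=30L\Phi.$$
Put $h_i=T/5$ for the special agent and $h_i=T/6-\Phi$ for everyone else. Let $\operatorname{lift}_i(g)\in\{0,1,2\}$ count the windows of agent $i$ that lift $g$.

Each large good is worth $7T/6$, and the core goods keep their values. The line goods have values
$$\begin{aligned}
v_i(a_r)&=T-2h_i-u(2L-r)-D_r+h_i\operatorname{lift}_i(a_r),\\
v_i(b_s)&=u(2L-s)+h_i\operatorname{lift}_i(b_s).
\end{aligned}$$
Consequently,
$$v_i(\{a_r,b_s\})=T+u(r-s)-D_r+h_i\big(\operatorname{lift}_i(a_r)+\operatorname{lift}_i(b_s)-2\big).\tag{6.1}$$
The core goods are worth $u-1$ in total, and
$$T-2h_i-\Phi\le v_i(a_r)\le T-u,\qquad u\le v_i(b_s)\le\Phi+h_i\operatorname{lift}_i(b_s).\tag{6.2}$$
All values are polynomially bounded integers. Every agent ranks the large goods first, then $a_L,\dots,a_0$, then $b_1,\dots,b_L$, and then the core goods. Thus the instance is ordered.

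### 6.2 Analysis

**Observation 6.1.** *Let $S$ contain no large good, and suppose that $v_i(S)\ge T$.*

1. *$S$ has at least two line goods. If it has exactly two, then at least one is upper.*
2. *If its line goods are exactly three lower goods, then $i$ is the special agent and all three indices are at most $p$.*
3. *If its line goods are $a_r$ and $b_s$ with $r<s$, then $i$ is an occurrence agent with a window satisfying $p\le\alpha\le r<s\le\beta$.*

*Proof.* We use (6.2) and allow $S$ to contain all core goods. One line good then gives value at most $T-1$. Two lower goods give at most $4T/5+3\Phi<T$. Three lower goods give a non-special agent at most $6h_i+4\Phi<T$. They give the special agent at most $4T/5+4\Phi<T$ if one index exceeds $p$.

In part 3, the core goods cannot compensate for the term $u(r-s)\le-u$ in (6.1). Hence the two lifts sum to at least 3, and some window lifts both goods. ∎

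**Lemma 6.2.** *Every agent can partition the goods into $n$ bundles that each have at most six goods and value at least $T$. Moreover, $T\le\mu_i\le(1+7/L)T$.*

*Proof.* Use the large goods as singletons, the pairs $\{a_r,b_r\}$ for $r\in[L]$, and the triple $\{a_0,b'_p,b'_L\}$. For $r\in[Q]$, add the agent's core set $S_r$ to pair $r$.

Each window lifts at least one of $a_r,b_r$. It lifts both only when $\alpha\le r\le\beta$, which holds for at most three values of $r$. By (6.1), all but at most six of the completed pairs are worth exactly $T$, and the others are worth between $T$ and $2T$.

The triple is worth $T+u(L-p)+h_i(e-2)$, where $e$ is its total lift. We have $e\le4$, since $a_0$ is never lifted. We also have $e\ge2$: a core agent's second window lifts both lower goods, and both windows of any other agent lift $b'_p$. So the triple is worth between $T$ and $2T$.

It follows that $\mu_i\ge T$, and that the non-large goods are worth at most $(L+8)T$ in total. Every partition has at least $L+1$ bundles without a large good, which gives the upper bound. ∎

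**Lemma 6.3.** *If $\varphi$ is satisfiable, the agents can receive disjoint bundles that each have at most three goods and value at least $7T/6-2\Phi$.*

*Proof.* Fix a satisfying assignment. Select the first window of every occurrence whose literal is false. For each clause, select the second window of one occurrence whose literal is true. The selected windows belong to distinct agents and cover every step exactly once. Allocate as follows.

- The owner of a selected window $(\alpha,\beta)$ receives $\{a_\alpha,b_\beta\}$. That window lifts both goods. Her other window covers a disjoint set of steps and therefore lifts at least one of them. By (6.1), her value is at least $T+h_i-2u$.
- If $r$ is the middle of a selected window of length two, position agent $r$ receives $\{a_r,b_r\}$. Position agent $L$ receives $\{a_L,b'_L\}$. Each gets $T+2h_i$.
- Core agent $r$ receives $\{a_{r+1},b_r\}$, which is worth at least $T+h_i$.
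- The special agent receives $\{b_Q,b_p,b'_p\}$, which is worth at least $6T/5$.
- Position agent $p$ receives $\{a_0,a_1\}$, which is worth at least $4T/3$ by (6.2).

These $L+1$ bundles partition the line goods. Each remaining agent receives a large good. ∎

**Lemma 6.4.** *If some allocation gives every agent value at least $T$, then $\varphi$ is satisfiable.*

*Proof.* Choose $L+1$ agents who have no large good, and give one of them all line goods held by the unchosen agents. There are $2L+3$ line goods. By Observation 6.1, the chosen agents therefore hold them as $L$ pairs and one triple, and every pair has an upper good. Since there are $L+1$ upper goods, the triple has at most one.

**Case 1: the triple has an upper good.** Every pair then has one upper and one lower good. By Observation 6.1(3), a pair $\{a_r,b_s\}$ with $r\le Q$ has $s\le r$. Thus $a_0$ is in the triple, and by induction $a_r$ is paired with $b_r$ for $r=1,\dots,Q$.

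No window has $\alpha\le r\le\beta$ for such an $r$, so these pairs are worth exactly $T-D_r$. Their distinct owners must fill the deficits with disjoint sets of core goods. This contradicts Proposition 5.1(3).

**Case 2: the triple consists of lower goods.** Its three indices are at most $p$. Exactly one pair has two upper goods, and the other pairs are mixed.

Fix a step $(c,c+1)$. There are $c+1$ upper goods of index at most $c$, and at least $c-1$ of them lie in mixed pairs. There are $c+1$ lower goods of index at most $c$, and only $c-2$ of them lie in mixed pairs. Hence some pair $\{a_r,b_s\}$ has $r\le c<s$. By Observation 6.1(3), its owner is an occurrence agent with a window containing $[r,s]$. Call that window *used*.

The used windows cover all steps. No agent has both windows used, because she holds only one pair and her windows cover disjoint sets of steps.

Set a variable to true exactly when the first window of its negative occurrence is used. The step of any clause is covered by the second window of one of its occurrences, whose first window is then unused. If this occurrence is negative, its variable is false. If it is positive, the step in its first window must be covered by the negative occurrence, so its variable is true. In both cases the clause is satisfied. ∎

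*Proof of Theorem 1.1.* If $\varphi$ is satisfiable, Lemmas 6.2 and 6.3 show that the optimal MMS ratio is at least
$$\frac{7/6-1/(15L)}{1+7/L}.$$
This exceeds $\lambda$ by the choice of $N$. If $\varphi$ is unsatisfiable, Lemmas 6.2 and 6.4 show that there is no MMS allocation. A polynomial-time search algorithm would also decide satisfiability: run it for its time bound and test whether its output gives everyone at least $T$. ∎

### 6.3 Inapproximability

Corollary 1.2 is immediate from Theorem 1.1. For unrestricted rankings, a padding argument shows that proving Theorem 1.3 by approximating the optimal ratio would require approximating Santa Claus.

**Proposition 6.5.** *For fixed $\eta>0$, a polynomial-time $c$-approximation of the optimal MMS ratio for additive goods yields a polynomial-time $(1+\eta)c$-approximation of the Santa Claus optimum.*

*Proof.* Take a Santa Claus instance with $m_0$ goods and integer values. A matching test decides whether its optimum $\mathrm{OPT}$ is zero, so assume that $\mathrm{OPT}\ge1$. Add agents until there are $n>2m_0$, and multiply the original values by $\Lambda=\lceil n/\eta\rceil$. Give each new agent a private good worth $\Lambda$ times the sum of all original values. Add $n$ goods worth 1 to everyone. All unspecified values are zero.

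Each agent values at most $m_0<n/2$ goods positively apart from the unit goods, so every share equals 1. The optimal MMS ratio therefore lies between $\Lambda\,\mathrm{OPT}$ and $\Lambda\,\mathrm{OPT}+n\le(1+\eta)\Lambda\,\mathrm{OPT}$. ∎

## 7 A polynomial-time algorithm

Agents with share zero value fewer than $n$ goods positively and are easy to recognize. We discard them, keep the other shares unchanged, and let $n$ denote the number of remaining agents. We will use the following property.

> **(P)** Every agent $i$ has $n$ disjoint bundles, each worth at least $\mu_i$ to her.

### 7.1 From a fractional packing to an MMS allocation

Fix rational constants $\gamma\in(0,1/10]$ and $\sigma\in(0,1]$, and suppose that numbers $t_i\ge\mu_i$ are given. A *configuration* is a pair $c=(i,S)$ with $v_i(S)\ge(1+4\gamma)t_i$, and $i$ is its *owner*. A *packing* is an explicit list of configurations with weights $z_c\ge0$, such that each good occurs with total weight at most 1 and each agent owns total weight at most 2.

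**Proposition 7.1.** *There is a constant $k_0=k_0(\gamma,\sigma)$ such that an MMS allocation can be computed in deterministic polynomial time from the following data:*

- *a set $U$ of $k\ge k_0$ agents;*
- *a matching that gives each agent $i\notin U$ one good worth at least $t_i$;*
- *a packing of total weight at least $(1+\sigma)k$ that uses only the set $F$ of unmatched goods.*

*The owners in the packing need not belong to $U$.*

*Proof.* Let $\rho=\gamma\sigma/40$. Since $(1+\rho+\sigma\rho/4)(1-\rho)>1$, we can fix $\delta\le1/10$ such that $1/\delta$ is an integer and
$$\frac{(1+\delta)(1+2\delta)}{(1-4\delta)(1+\rho+\sigma\rho/4)}\le1-\rho-2\delta.\tag{7.1}$$
Put
$$J=\delta^{-2},\qquad C=3\delta^{-3},\qquad w=\lceil\delta k\rceil.$$
Asymptotic notation refers to $k\to\infty$, with constants depending only on $\gamma$ and $\sigma$. We take $k_0$ large enough for the estimates below.

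Scale the packing to total weight exactly $(1+\sigma)k$, and make the set in each configuration inclusion-minimal. The *head* $H$ of $(i,S)$ consists of the goods of $S$ worth more than $\gamma t_i$ to agent $i$. Minimality gives $|H|\le2/\gamma$. Add worthless dummy goods so that $|F|\ge(J+1)w$.

**Step 1: blocks.** For each $j\in U$, list $F$ in nonincreasing order of $v_j$. Her *regular blocks* are the first $J$ consecutive groups of $w$ goods. The rest of $F$ forms one more block, her *tail* $Z_j$. Let $\eta_j$ be her value for the $w$-th good of the tail, and define the additive function $\hat v_j$ by $\hat v_j(g)=\min\{v_j(g),\eta_j\}$.

Give each block $B$ of agent $j$ a probability measure $\nu_B$. On a regular block it is uniform. On the tail it is proportional to $\hat v_j$, or uniform if $\eta_j=0$. In every case, each good has measure at most $1/w$.

A configuration $(i,S)$ is *heavy for $j$* if $\nu_B(S)>k^{-1/2}$ for some block $B$ of $j$. For every block, the packing constraints give
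$$\sum_{c=(i,S)}z_c\,\nu_B(S)\le1.\tag{7.2}$$
Thus the configurations that are heavy for $j$ have total weight at most $(J+1)\sqrt k$. Delete all configurations that are heavy for more than $k^{3/4}$ agents of $U$. Summing over $j$ shows that the deleted weight is at most $(J+1)k^{3/4}=o(k)$.

**Step 2: sampling.** Take a polynomially bounded prime $P$ larger than both $2k/\delta$ and the number of configurations. Sample each remaining configuration $c$ with probability $\lfloor\rho z_cP\rfloor/P$, using 6-wise independent choices.

For a sampled configuration $(i,S)$, let $S'$ consist of its goods that lie in no other sampled configuration. It *succeeds* if no other sampled configuration has owner $i$, and $v_i(S')\ge(1-\gamma)v_i(S)$.

Condition on $(i,S)$ being sampled. Another configuration of $i$ is sampled with probability at most $2\rho$. Each good of $S$ lies in another sampled configuration with probability at most $\rho$. By Markov's inequality, $(i,S)$ therefore fails with conditional probability at most $2\rho+\rho/\gamma\le2\rho/\gamma$.

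The expected number of failures is at most $4\rho^2k/\gamma=\sigma\rho k/10$. With probability at least $3/5$, there are at most $\sigma\rho k/4$ of them. By Chebyshev's inequality, at least $(1+\sigma/2)\rho k$ configurations are sampled with probability $1-o(1)$. Hence the following event has probability at least $3/5-o(1)$.

> **(E1)** At least $q=\lceil(1+\sigma/4)\rho k\rceil$ configurations succeed.

A sampled configuration *forbids* certain goods to each agent $j\in U$. It forbids only its head if it is heavy for $j$, and all of its goods otherwise. In either case these goods have measure at most $k^{-1/2}$ in each block of $j$, because $2/(\gamma w)\le k^{-1/2}$.

By (7.2), the sum of these measures over the sampled configurations has expectation at most $\rho$. By Lemma 4.2, it exceeds $\rho+\delta$ with probability $O(k^{-3/2})$. There are $O(k)$ blocks in all, so the following event has probability $1-o(1)$.

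> **(E2)** In every block of every $j\in U$, the goods forbidden to $j$ have measure at most $\rho+\delta$.

Enumerate the sample space to find an outcome satisfying both events. Keep exactly $q$ successful configurations, and call their owners *winners*. Suppose that $q_1$ winners lie in $U$ and $q_2$ lie outside it. The latter release their matched goods, which form a set $R$ of size $q_2\le k$. The $k-q_1$ agents of $U$ who are not winners are *waiting*.

**Step 3: plans.** Fix a waiting agent $j$. List $R$ in nonincreasing order of $v_j$ and cut it into consecutive groups of $w$ goods, the last possibly incomplete. Add the complete groups to her regular blocks. She now has at most $J+1+1/\delta\le2J$ blocks. No good of $R$ is forbidden, so (E2) holds for the new blocks under the uniform measure.

A *plan* assigns a nonnegative integer $e_B$ to each of her blocks. Its *rates* are
$$\pi(B)=\frac{Je_B+1}{Jw}\quad\text{for regular }B,\qquad\qquad \pi(Z_j)=\frac{e_{Z_j}}{Jw}.$$
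Its *worth* is
$$\sum_{B\text{ regular}}e_B\min_{g\in B}v_j(g)+\pi(Z_j)\,\hat v_j(Z_j).$$

**Claim 7.1.1.** *Let $\ell=\lceil(1-4\delta)(k+q_2)\rceil$. One can compute in polynomial time a list of $\ell$ plans for $j$ such that every plan has worth at least $\mu_j$, every rate is at most $C/k$, and the rates on each block sum to at most $1+2\delta$.*

*Proof of the claim.* Only $n-k-q_2$ goods lie outside $F\cup R$. By (P), agent $j$ has $k+q_2$ disjoint bundles inside $F\cup R$, each worth at least $\mu_j$. Discard those that meet the first $w$ goods of $F$ or the first $w$ goods of $R$. At most $2w\le3\delta k$ bundles are lost.

For a regular block $B$, let $B^+$ consist of the next $w$ goods in the same list, or fewer if the list ends. Associate with each remaining bundle $A$ the plan
$$e_B=|A\cap B^+|\quad\text{for regular }B,\qquad\qquad e_{Z_j}=\lceil Jw\,\nu_{Z_j}(A)\rceil.$$
A good of $B^+$ is worth no more than any good of $B$. A good of $A$ that lies in no set $B^+$ comes after the first $w$ goods of the tail, where $\hat v_j=v_j$. Hence the plan has worth at least $v_j(A)\ge\mu_j$.

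The bundles are disjoint, so the rates on each block sum to at most $1+2k/(Jw)\le1+2\delta$. Consequently, at most $2J(1+2\delta)k/C\le\delta k$ plans have some rate above $C/k$. After discarding them, at least $\ell$ plans remain.

To compute such a list, observe that only $O(1)$ different plans have all rates at most $C/k$. We enumerate the $k^{O(1)}$ multisets of $\ell$ such plans. Among those that satisfy the bound on the sums of rates, we choose one whose least worth is largest. This does not require knowing $\mu_j$. ∎

**Step 4: choosing plans.** Each waiting agent draws one entry from her list. We make the draws 6-wise independent by reducing elements of $\mathbb F_P$ modulo $\ell$, so each entry has probability at most $(1+\delta)/\ell$.

For $g\in F\cup R$, let $\pi_j(g)$ be the rate that agent $j$ draws for the block containing $g$, or zero if none of her blocks contains $g$. We have
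$$\mathbb E\sum_{j\text{ waiting}}\pi_j(g)\le\frac{(1+\delta)(1+2\delta)}{1-4\delta}\cdot\frac{k-q_1}{k+q_2}\le1-\rho-2\delta.$$
The last inequality uses $(k-q_1)/(k+q_2)\le k/(k+q)$ and (7.1).

Goods that lie in the tails of all waiting agents give the same random sum. There are at most $kJw+k=O(k^2)$ other goods in $F\cup R$. By Lemma 4.2, each sum exceeds its expectation by $\delta$ with probability $O(k^{-3})$. By enumeration, we can therefore find draws such that
$$\sum_{j\text{ waiting}}\pi_j(g)\le1-\rho-\delta\qquad\text{for all }g\in F\cup R.\tag{7.3}$$

**Step 5: the allocation.** Define the following vectors, with all unspecified entries equal to zero.

- A matched agent who is not a winner has $x_i(g)=1$ on her matched good.
- A winner with configuration $(i,S)$ has $x_i(g)=1$ on $S'\cap H$, and $x_i(g)=1-\gamma$ on $S'\setminus H$.
- A waiting agent has $x_j(g)=\pi_j(g)/(1-\rho-\delta)$ on each good of $F\cup R$ that is not forbidden to her.

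We first check that every good has total mass at most one. The winners' sets $S'$ are disjoint, and their heads are forbidden to all waiting agents. A good in $S'\setminus H$ is available only to the waiting agents for whom that configuration is heavy. They put mass at most $k^{3/4}\cdot2C/k\le\gamma$ on it. For the other goods of $F\cup R$, the bound follows from (7.3). Each good outside $F\cup R$ is used only by its matched agent.

We next bound the values using Lemma 4.1. A matched non-winner has $G_i(x_i)\ge t_i$. For a winner, apply part 2 to each head good and part 3 to the other goods, with $\eta=\gamma t_i$. Since $\gamma\le1/10$, we obtain
$$G_i(x_i)\ge(1-\gamma)v_i(S')-\gamma t_i\ge\big((1-\gamma)^2(1+4\gamma)-\gamma\big)t_i\ge t_i.$$

For a waiting agent $j$, (E2) shows that $x_j$ has mass at least $e_B+1/J$ on each regular block $B$. We split $x_j$ into three kinds of contributions.

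- The mass $e_B$ on a regular block contributes at least $e_B\min_{g\in B}v_j(g)$.
- The extra masses $1/J$ on the $J$ regular blocks of $F$ add up to one, and so contribute at least $\eta_j$.
- By (E2) and part 3, the tail contributes at least $\pi(Z_j)\hat v_j(Z_j)-\eta_j$.

By superadditivity, $G_j(x_j)$ is at least the worth of her plan, and hence at least $\mu_j$. Part 4 of Lemma 4.1 now gives an MMS allocation. ∎

### 7.2 Finding the packing

*Proof of Theorem 1.4.* Let $r=\lceil10/\varepsilon\rceil$, $\gamma=1/r$ and $\sigma=\gamma^2$. Compute $t_i\in[\mu_i,(1+\gamma)\mu_i]$. Since $\varepsilon\ge10\gamma$ and $\gamma\le1/10$,
$$(1-\gamma)(1+\varepsilon)\mu_i\ge(1+5\gamma)t_i.\tag{7.4}$$
Let $O$ be an $\varepsilon$-cushioned allocation, let $K=K(O)$, and let $k=|K|$. The algorithm tries every possible value of $k$. Any trial that produces an allocation produces an MMS allocation, so it suffices to show that the correct trial succeeds.

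**Case 1: $k<k_0$.** For $i\in K$, take an inclusion-minimal $S_i\subseteq O_i$ worth at least $(1+\gamma)t_i$. The set $H_i$ of its goods worth more than $\gamma t_i$ has at most $r+1$ elements. We can thus enumerate all possibilities for $K$ and the sets $H_i$.

For each possibility, use linear programming to look for nonnegative vectors with $\sum_i x_i(g)\le1$ for all $g$ and the following properties.

- Each $i\notin K$ has mass at least one on goods worth at least $t_i$.
- Each $i\in K$ has mass one on every good of $H_i$, and
$$v_i(H_i)+\sum_{g:\,v_i(g)\le\gamma t_i}v_i(g)x_i(g)\ge(1+\gamma)t_i.$$

For the correct guess, $O$ shows that this program is feasible. Every solution has $G_i(x_i)\ge t_i$ for all $i$, so Lemma 4.1 gives an MMS allocation.

**Case 2: $k\ge k_0$.** Find any matching of size exactly $n-k$ in which each matched agent $i$ receives a good worth at least $t_i$. The agents outside $K$ show that one exists. Let $U$ and $F$ be the sets of unmatched agents and goods.

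Obtain $\bar v_i$ by rounding each item value down to a multiple of $\gamma t_i/m$. Compute a maximum-weight packing among the configurations $(i,S)$ with $S\subseteq F$ and $\bar v_i(S)\ge(1+4\gamma)t_i$. Separation for the dual program asks for a cheapest set that reaches $(r+4)m$ integer units of value, which dynamic programming finds in polynomial time. The ellipsoid method therefore gives an optimal packing with polynomial support.

It remains to show that the optimum is at least $(1+\sigma)k$. Consider an agent $i\in K$ with a spare good, and let $y$ be her value for the best good in $O_i$. Deal $O_i$ into $r$ piles by round robin, in nonincreasing order of value. Each pile is worth at most $y+(v_i(O_i)-y)/r$. The complement of any pile in $O_i$ is therefore worth at least
$$(1-\gamma)(v_i(O_i)-y)\ge(1+5\gamma)t_i,$$
by (7.4). Give each of these $r$ complements weight $1/(r-1)$. Each good of $O_i$ then occurs with weight one, while the agent owns weight $r/(r-1)\in[1+\gamma,2]$.

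For every other agent, give weight one to $O_i$, which is also worth at least $(1+5\gamma)t_i$. Rounding the values costs each set at most $\gamma t_i$. We have thus obtained a packing in $M$ that meets the rounded thresholds and has weight at least $n+\varepsilon\gamma k\ge n+\sigma k$.

Delete its configurations that contain a matched good. There are $n-k$ matched goods, so the deleted weight is at most $n-k$. The remaining packing lies in $F$ and has weight at least $(1+\sigma)k$. Proposition 7.1 completes the proof. ∎

## 8 Results in the chores setting

We apply the transformation of [GS26] to the instance of Section 6. Since the partitions in Lemma 6.2 have bundles of bounded size, we need to pad each bundle only to six items.

*Proof of Theorem 1.5.* Add worthless goods until there are $6n$ items, and define the costs $c_i(g)=8T-v_i(g)$. The instance remains ordered. Let $\mu_i^{\mathrm C}$ denote the share of agent $i$ in this chores instance.

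Padding the partitions of Lemma 6.2 shows that $\mu_i^{\mathrm C}\le47T$. Any seven chores cost at least $7(8-7/6)T>47T$. Therefore all bundles in an optimal partition, and all bundles in an MMS allocation, have exactly six chores. Such a bundle $S$ costs $48T-v_i(S)$, so
$$\mu_i^{\mathrm C}\ge48T-\mu_i\ge(47-7/L)T.$$

An allocation in which every cost is at most $47T$ gives every agent goods of value at least $T$. By Lemma 6.4, it exists only if $\varphi$ is satisfiable.

If $\varphi$ is satisfiable, fill the bundles of Lemma 6.3 up to six items with the unallocated items. Each agent's cost is then at most $281T/6+2\Phi$. Its ratio to her share is at most
$$\frac{281/6+1/(15L)}{47-7/L},$$
which is below $\lambda$ for sufficiently large $N$. Hardness of the search problem follows by testing whether all costs in the output are at most $47T$. ∎

For chores, tractability under a large constant slack follows from known algorithms. Fix $0<\lambda<1/2$, and assume that all shares are positive, since otherwise one agent can take everything at no cost. The scheme of [HS87] gives $t_i\in[2\lambda\mu_i^{\mathrm C},\mu_i^{\mathrm C}]$. Under the promise, the scheduling instance with processing times $c_i(g)/t_i$ has makespan at most $1/2$. The 2-approximation of [LST90] then returns an MMS allocation.

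## 9 Future directions

We have not determined the complexity for goods when $7/6\le\lambda\le2$, or for chores when $1/2\le\lambda\le281/282$. An algorithm for goods with some $\lambda<2$ would be particularly interesting, since approximating the optimal MMS ratio within such a factor is NP-hard by Proposition 6.5 and [BD05]. It would have to handle promised allocations that consist almost entirely of singletons and pairs with no spare good. It is also open whether the running time in Theorem 1.4 can be improved to $f(\varepsilon)$ times a fixed polynomial.

## References

- **[ARSW17]** H. Aziz, G. Rauchecker, G. Schryen, T. Walsh. Algorithms for max-min share fair allocation of indivisible chores. AAAI 2017.
- **[BD05]** I. Bezáková, V. Dani. Allocating indivisible goods. *SIGecom Exchanges* 5(3), 2005.
- **[BL16]** S. Bouveret, M. Lemaître. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *JAAMAS* 30(2), 2016.
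- **[BR94]** M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
- **[BS06]** N. Bansal, M. Sviridenko. The Santa Claus problem. STOC 2006.
- **[Bud11]** E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6), 2011.
- **[CCK09]** D. Chakrabarty, J. Chuzhoy, S. Khanna. On allocating goods to maximize fairness. FOCS 2009.
- **[EG26a]** T. Ezra, T. Garbuz. Fair share allocations for almost all agents. arXiv:2609.33234.
- **[EG26b]** T. Ezra, T. Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085.
- **[FG26a]** U. Feige, V. Grinberg. Almost-MMS allocations with small agent redundancy. arXiv:2611.05360.
- **[FG26b]** U. Feige, V. Grinberg. Approximate MMS allocations for large number of agents. arXiv:2611.33051.
- **[FL81]** W. Fernandez de la Vega, G. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4), 1981.
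- **[FST21]** U. Feige, A. Sapir, L. Tauber. A tight negative example for MMS fair allocations. WINE 2021.
- **[GS26]** S. Gupta, S. Seetharaman. The existence of maximin share allocations is $\Delta_2^P$-complete. arXiv:2609.15841.
- **[HS87]** D. Hochbaum, D. Shmoys. Using dual approximation algorithms for scheduling problems: Theoretical and practical results. *JACM* 34(1), 1987.
- **[KPW18]** D. Kurokawa, A. Procaccia, J. Wang. Fair enough: Guaranteeing approximate maximin shares. *JACM* 65(2), 2018.
- **[LLT+26]** Z. Lin, S. Liu, B. Tao, X. Wu, Y. Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052.
- **[LST90]** J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.
- **[ST93]** D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62, 1993.
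- **[Tov84]** C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8(1), 1984.
- **[Woe97]** G. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. *Operations Research Letters* 20(4), 1997.
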